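# Tight Bounds for Recovering Explanations from Datalog Proof Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule engine that rewrites a Datalog program produces proofs over rules that its user never wrote. Ivliev, Krötzsch, and Marx studied the cost of translating such a proof back when both programs are fixed. For proofs given as trees, they showed LogCFL-hardness and left open whether their PTime upper bound is tight. We show that it is, already for two equivalent programs with four and fifteen rules and predicates of arity at most two. The worst-case complexity on trees drops to exactly L if the original program is frontier-guarded, to NL if it is linear, and to LogCFL if every proof tree has a translation into a tree of polynomial size. Finally, every chain program whose language is not bounded, in the sense of Ginsburg and Spanier, has an equivalent program into which translation is PTime-hard. No other chain program does, unless PTime ⊆ NL/poly.

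**Keywords:** Datalog · Proof trees · Computational complexity

## 1 Introduction

An answer computed by a Datalog engine can be explained by a proof tree, which records the rule applications that lead from the data to the answer. Engines, however, often run an optimised program $\Pi_1$ in place of the program $\Pi_2$ that they were given. Ivliev, Krötzsch, and Marx [17] therefore introduced the problem of turning a proof over $\Pi_1$ into a proof of the same fact over $\Pi_2$. For fixed programs, this is possible in polynomial time: discard everything but the leaves and evaluate $\Pi_2$ on them. They proved a matching lower bound for proofs given as directed acyclic graphs (DAGs). For proofs given as trees, they obtained LogCFL-hardness and posed the remaining gap as an open problem.

Their reduction for DAGs stores the wiring of a circuit in the shared subproofs of the input, and a tree has none. It turns out that a proof can be hard to translate even when it merely follows a path.

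**Example 1.** Consider unary input predicates $\mathsf{first},\mathsf{last}$, binary input predicates $a,b$, and the output predicate $\mathsf{goal}$. Below, $\sigma$ ranges over $\{a,b\}$, the indices $i,j$ range over $\{0,1\}$, and $i\downarrow j$ denotes $\neg(i\vee j)$.

**Program $\Pi_{\mathrm{path}}$:**

$$
\begin{align}
r(x) &\leftarrow \mathsf{first}(x) \tag{1}\\
r(y) &\leftarrow \sigma(x,y),\ r(x) \tag{2}\\
\mathsf{goal} &\leftarrow r(x),\ \mathsf{last}(x) \tag{3}
\end{align}
$$

**Program $\Pi_{\mathrm{eval}}$:**

$$
\begin{align}
\mathsf{ptr}(x,x) &\leftarrow \mathsf{first}(x) \tag{4}\\
\mathsf{ptr}(y,y) &\leftarrow b(x,y) \tag{5}\\
\mathsf{seek}(y,z) &\leftarrow a(x,y),\ \mathsf{ptr}(x,z) \tag{6}\\
\mathsf{seek}(y,z') &\leftarrow \mathsf{seek}(y,z),\ a(z',z) \tag{7}\\
\mathsf{ptr}(y,z') &\leftarrow \mathsf{seek}(y,z),\ b(z',z) \tag{8}\\
\mathsf{ptr}(y,z) &\leftarrow \mathsf{seek}(y,z),\ \mathsf{first}(z) \tag{9}\\
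\mathsf{val}_0(x) &\leftarrow \mathsf{first}(x) \tag{10}\\
\mathsf{val}_i(y) &\leftarrow a(x,y),\ \mathsf{val}_i(x) \tag{11}\\
\mathsf{val}_{i\downarrow j}(y) &\leftarrow b(x,y),\ \mathsf{val}_i(x),\ \mathsf{ptr}(x,z),\ \mathsf{val}_j(z) \tag{12}\\
\mathsf{goal} &\leftarrow \mathsf{val}_i(x),\ \mathsf{last}(x) \tag{13}
\end{align}
$$

Each program derives $\mathsf{goal}$ exactly when some walk leads from $\mathsf{first}$ to $\mathsf{last}$. A proof over $\Pi_{\mathrm{path}}$ lists the edges of the walk. If the database is a single path, a proof over $\Pi_{\mathrm{eval}}$ must also evaluate a circuit that is spelled out by the edge labels.

We close the gap by showing that translating proof trees from $\Pi_{\mathrm{path}}$ to $\Pi_{\mathrm{eval}}$ is PTime-hard (Section 3). We then give tight bounds for three restrictions (Section 4 and Table 1). One of them shows that binary derived predicates in $\Pi_2$ are necessary for this hardness unless L = PTime. Another identifies a setting in which LogCFL is the exact answer. Lastly, we pass from a single hard pair to all chain programs $\Pi_1$. Assuming PTime ⊈ NL/poly, we give a decidable characterisation of those that belong to a PTime-hard pair (Section 5).

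| Restriction | Input is a tree | Input is a DAG |
|---|---|---|
| none | **PTime** (Theorem 1) | PTime [17] |
| all arities at most two | **PTime** (Theorem 1) | **PTime** (Theorem 1) |
| polynomial blow-up | **LogCFL** (Theorem 3) | PTime [17] |
| $\Pi_2$ linear | **NL** (Theorem 3) | **NL** (Theorem 3) |
| $\Pi_2$ frontier-guarded | **L** (Theorem 2) | PTime [17] |

**Table 1.** An entry $\mathcal C$ means that every pair under the restriction can be handled in logarithmic space with an oracle in $\mathcal C$, and that some such pair is $\mathcal C$-hard. The PTime upper bounds and the L lower bound are from [17].

Our lower bounds reuse the scheme of [17], in which the output is derived from either of two verdicts and the last rule of the proof reveals which one holds. Combining this scheme with the known simulation of polynomial time by Datalog on strings [21, 8] is another way to obtain PTime-hardness, with programs that depend on a Turing machine. The small binary program above relies instead on Okhotin's sequential NOR circuits and his idea of writing their wires as unary offsets [20].

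Polynomial-size proof trees were linked to parallel evaluation by Ullman and Van Gelder [26], and their computation with a LogCFL oracle is treated in [13, 18]. Afrati and Papadimitriou [1] classified a family of chain programs by the cost of evaluation, which is a different measure from ours. Our logarithmic-space algorithm builds on the use of monadic second-order logic (MSO) and tree automata for Datalog over tree-like databases [9, 2], and on the logarithmic-space evaluation of MSO proof transformations in [17]. The step we add is a definable choice of justifications that never creates a cycle.

## 2 Preliminaries

We work in the setting of [17].

**Syntax.** A *rule* has the form $H\leftarrow B_1,\dots,B_m$ with $m\ge0$. Its atoms may contain variables and constants, and each variable of $H$ must occur in the body. A *program* is a finite set of rules together with finite sets of *input* and *output* predicates. Input predicates occur in no head, and all other predicates are called *derived*. We assume that output predicates are derived, since a proof of an input fact is a single leaf and needs no translation.

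A program is *linear* if each body has at most one atom with a derived predicate. It is *frontier-guarded* if, in each rule whose head has variables, one body atom contains all of them. This covers the *monadic* programs, whose derived predicates have arity at most one.

**Semantics and Proofs.** An *instance* of a rule replaces its variables by constants, and the resulting body facts are its *premises*. An *input database* $\mathcal D$ is a set of facts over input predicates. A *proof DAG* for a fact $f$ over $\Pi$ and $\mathcal D$ is a finite rooted DAG with ordered children, whose nodes are labelled by facts and whose root is labelled by $f$. Each node is either an *input leaf* with a fact from $\mathcal D$, or carries a rule of $\Pi$ of which the node and its children form an instance. One node may supply several premises. If no node does, the DAG is a *proof tree*. A fact is *derivable* if it has a proof. We write $\mathcal D_T$ for the set of facts at the input leaves of $T$.

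Replacing constants sends rule instances to rule instances, which gives the following standard fact.

**Lemma 1.** *Let $\eta$ be a map on constants that fixes the constants of $\Pi$ and sends $\mathcal D$ into $\mathcal D'$. Applying $\eta$ to the labels of a proof for $f$ over $\Pi$ and $\mathcal D$ yields a proof for $\eta(f)$ over $\Pi$ and $\mathcal D'$.*

We call such an $\eta$ a *homomorphism*. The numbers $0,1,2,\dots$ serve as constants that occur in no program. For a word $w=w_1\cdots w_n$ whose letters are binary predicates, let

$$
\mathcal P_w=\{w_p(p-1,p)\mid 1\le p\le n\},\qquad
\mathcal D_w=\mathcal P_w\cup\{\mathsf{first}(0),\mathsf{last}(n)\}.
$$

For $w\in\{a,b\}^*$, let $T_w$ be the unique proof tree for $\mathsf{goal}$ over $\Pi_{\mathrm{path}}$ and $\mathcal D_w$.

**The Transformation Problem.** Let $\Pi_1$ and $\Pi_2$ have the same input and output predicates. We write $\Pi_1\sqsubseteq\Pi_2$ if, on each input database, every output fact derivable with $\Pi_1$ is derivable with $\Pi_2$. We write $\Pi_1\equiv\Pi_2$ if the converse holds as well. For fixed $\Pi_1\sqsubseteq\Pi_2$ and $\mathsf{enc}\in\{\mathsf{Tree},\mathsf{DAG}\}$, we consider the following search problem.

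> **Problem:** $\mathrm{Trans}_{\mathsf{enc}}(\Pi_1,\Pi_2)$
>
> **Input:** A proof $T$ of an output fact $f$ over $\Pi_1$, given by adjacency lists as a tree or a DAG according to $\mathsf{enc}$.
>
> **Output:** Any proof DAG for $f$ over $\Pi_2$ and $\mathcal D_T$.

Both versions are solvable in polynomial time [17, Proposition 1]. A language $K$ *reduces* to the problem if there are logspace-uniform $\mathrm{NC}^1$ functions $g,h$ such that $g(x)$ is always an instance, and every solution $y$ of $g(x)$ satisfies $h(y)=1$ iff $x\in K$. Hardness refers to these reductions. In all of ours, $h$ just reads the rule at the root. Lower bounds for trees also hold for DAGs.

## 3 Hardness for Tree-Encoded Proofs

We analyse the programs of Example 1. Since $\Pi_{\mathrm{path}}$ accepts every labelled path, the circuit encoding has to assign a value to every word.

### 3.1 Words as Circuits

Each $w\in\{a,b\}^*$ factorises uniquely as $a^{k_1}b\cdots a^{k_N}b\,a^{k_{N+1}}$ with $N\ge0$. Define bits $v_0,\dots,v_N$ by

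$$
v_0=0,\qquad v_i=v_{i-1}\downarrow v_{\max(i-1-k_i,\,0)},
$$

and call $v_N$ the *value* of $w$. Thus each $b$ is a NOR gate. One input is the preceding gate, and the run of $a$'s before it says how much further back the other input lies. The next lemma is a variant of Okhotin's result [20], which we prove for our encoding.

**Lemma 2.** *The set of words of value $1$ is PTime-hard under $\mathrm{NC}^1$ many-one reductions.*

*Proof.* The value problem for topologically ordered circuits of binary NOR gates is PTime-hard under these reductions [15]. Take such a circuit with gates $0,\dots,m$ and output $m$. Gates $0$ and $1$ are the constants false and true, and gate $t\ge2$ has inputs $\ell_t,r_t<t$. Put $\alpha(0)=0$ and $\alpha(t)=4t-3$ for $t\ge1$. Let $j_1=0$ and

$$
(j_{4t-6},\,j_{4t-5},\,j_{4t-4},\,j_{4t-3})=(1,\ \alpha(\ell_t),\ 0,\ \alpha(r_t))\qquad(2\le t\le m).
$$

We have $j_i<i$ throughout. Let $w$ be the concatenation of the words $a^{i-1-j_i}b$ for $1\le i\le4m-3$, so that $v_i=v_{i-1}\downarrow v_{j_i}$.

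Then $v_0=0$ and $v_1=1$. If $v_{\alpha(\ell_t)}=x$ and $v_{\alpha(r_t)}=y$, the four bits belonging to $t$ are $0$, $\neg x$, $x$, and $x\downarrow y$. By induction, $v_{\alpha(t)}$ is the value of gate $t$, so $w$ has the value of the circuit. The positions of the $b$'s are prefix sums of the numbers $i-j_i$ and can be computed in $\mathrm{NC}^1$. ∎

For a position $0\le p\le|w|$, let $\gamma(p)$ be the number of $b$'s in $w_1\cdots w_p$.

**Lemma 3.** *Rules (4)–(12) derive $\mathsf{val}_i(p)$ from $\mathcal D_w$ if and only if $i=v_{\gamma(p)}$.*

*Proof.* Let $s(p)$ be the least position with $\gamma(s(p))=\gamma(p)$. Define

$$
\pi(p)=\begin{cases}
p&\text{if }p=0\text{ or }w_p=b,\\
\max\bigl(s(\pi(p-1))-1,\ 0\bigr)&\text{if }w_p=a.
\end{cases}
$$

We first show by induction on $p$ that $\mathsf{ptr}(p,z)$ is derivable iff $z=\pi(p)$. If $p=0$ or $w_p=b$, no $a$-edge enters $p$. Hence no fact $\mathsf{seek}(p,z)$ is derivable, and only (4) or (5) applies.

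If $w_p=a$, neither (4) nor (5) applies. By induction, (6) yields only $\mathsf{seek}(p,\pi(p-1))$. Rule (7) extends this to exactly the facts $\mathsf{seek}(p,z)$ with $s(\pi(p-1))\le z\le\pi(p-1)$. Among these positions, only the leftmost has an incoming $b$-edge or satisfies $\mathsf{first}$. Rules (8) and (9) therefore yield exactly $\mathsf{ptr}(p,\pi(p))$.

The definition gives $\pi(p)\le p$, and it gives $\gamma(\pi(p))=\max(\gamma(\pi(p-1))-1,0)$ whenever $w_p=a$. So if $w_p$ is the $t$-th $b$, then

$$
\gamma(p-1)=t-1,\qquad \gamma(\pi(p-1))=\max(t-1-k_t,\,0).
$$

The lemma follows by a second induction on $p$. Position $0$ receives only the value $0$, by (10). If $w_p=a$, only (11) applies, and it copies the value at $p-1$. If $w_p$ is the $t$-th $b$, only (12) applies, and it combines the values at $p-1$ and $\pi(p-1)$ into $v_t$. ∎

**Example 2.** The word $bbab$ has $(v_0,v_1,v_2,v_3)=(0,1,0,0)$. Its letter $a$ moves the pointer from position $2$ to position $1$. Rule (12) then derives $\mathsf{val}_0(4)$ from $b(3,4)$, $\mathsf{val}_0(3)$, $\mathsf{ptr}(3,1)$, and $\mathsf{val}_1(1)$.

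### 3.2 The Lower Bound

It remains to compare the two programs on arbitrary databases, which may branch and contain cycles.

**Theorem 1.** *The programs $\Pi_{\mathrm{path}}$ and $\Pi_{\mathrm{eval}}$ are equivalent, and $\mathrm{Trans}_{\mathsf{Tree}}(\Pi_{\mathrm{path}},\Pi_{\mathrm{eval}})$ is PTime-hard.*

*Proof.* Let $\mathcal D$ be an input database. By induction over applications of (10)–(12), if $\Pi_{\mathrm{eval}}$ derives $\mathsf{val}_i(c)$, then $\Pi_{\mathrm{path}}$ derives $r(c)$. Hence $\Pi_{\mathrm{eval}}\sqsubseteq\Pi_{\mathrm{path}}$.

Conversely, suppose that $\Pi_{\mathrm{path}}$ derives $\mathsf{goal}$. Its proof describes a walk with some label $w$, and thus a homomorphism $\mathcal D_w\to\mathcal D$. By Lemma 3 and rule (13), $\Pi_{\mathrm{eval}}$ derives $\mathsf{goal}$ from $\mathcal D_w$. By Lemma 1, it does so from $\mathcal D$.

For hardness, map $w$ to $T_w$. This is an $\mathrm{NC}^1$ function, as each letter contributes two nodes determined by the letter and its position. The leaves of $T_w$ form $\mathcal D_w$. By Lemma 3, every solution has at its root the rule (13) whose index $i$ is the value of $w$. Lemma 2 completes the proof. ∎

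An *MSO proof transformation* [17, Definition 7] defines the output proof by MSO formulae over the input tree. The input is viewed as a structure on its nodes and constants, with relations for children, rules, and arguments. Output nodes are $k$-tuples of input nodes, tagged by one of finitely many *components*, and $k$ is called the *dimension*. The results of [17] show that some pairs admit no such transformation, provided that L ≠ LogCFL. For our pair, no assumption is needed.

**Corollary 1.** *There is no MSO proof transformation, of any dimension, from $\Pi_{\mathrm{path}}$ to $\Pi_{\mathrm{eval}}$.*

*Proof.* Suppose there is one. Then an MSO sentence over $T_w$ expresses that some output node carries rule (13) with $i=1$. Since $\mathsf{goal}$ occurs in no body, this node is the root, so the sentence holds iff $w$ has value $1$.

The structure of $T_w$ consists of three copies of the positions of $w$ and two further nodes, and its relations are definable from letters and successor. The sentence thus translates into an MSO sentence over words, and the words of value $1$ form a regular language by Büchi's theorem [6].

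In $b^{2n}a^{2j+1}b$, however, we have $v_i=i\bmod2$ for $i\le2n$, so this word has value $1$ iff $j\ge n$. Hence the prefixes $b^{2n}$ have pairwise distinct residual languages, a contradiction. ∎

## 4 Complexity of Restricted Transformations

The program $\Pi_{\mathrm{eval}}$ combines the linear rules (4)–(9) with the rules (10)–(13), whose heads have at most one argument. We now show that either kind of rule alone admits a better algorithm, whatever the program $\Pi_1$ may be.

### 4.1 Frontier-Guarded Programs

For a frontier-guarded $\Pi_2$, derivability can be expressed in MSO over the input tree. This does not yet give a proof, since justifying each derivable fact by arbitrary derivable premises may be circular. We avoid cycles by ranking each fact according to the lexicographically least set of facts within which it can be derived.

**Theorem 2.** *Let $\Pi_1\sqsubseteq\Pi_2$, where $\Pi_2$ is frontier-guarded. Then $\mathrm{Trans}_{\mathsf{Tree}}(\Pi_1,\Pi_2)$ is solvable in logarithmic space, with $O(n)$ output nodes for $n$ input nodes. If neither program contains constants, it is solved by a 1-dimensional MSO proof transformation.*

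*Proof.* Let $T$ be a proof tree for $f$, and let $C$ be the set of constants in the two programs. The *skeleton* of $T$ retains its shape, rules, and predicates. It is an ordered tree over a fixed finite alphabet. Below, "definable" means definable over the skeleton by MSO formulae that depend only on the programs.

*Generalising the input.* A *slot* is a pair $(v,j)$, where $j$ is an argument position of the fact at node $v$. Let $\sim$ be the least equivalence relation on slots and elements of $C$ such that, in each rule application of $T$,

- slots that correspond to the same variable of the rule are related, and
- a slot that corresponds to a constant of the rule is related to that constant.

Related items denote the same constant in $T$, so each class contains at most one element of $C$. Identify the class with this element if there is one, and with a fresh constant otherwise.

Filling each slot with its class gives a proof tree $T^\circ$ over $\Pi_1$, with root fact $f^\circ$ and leaf database $\mathcal D^\circ$. Restoring the original constants is a homomorphism $\eta\colon\mathcal D^\circ\to\mathcal D_T$ that fixes $C$ and sends $f^\circ$ to $f$. By containment, $\Pi_2$ derives $f^\circ$ from $\mathcal D^\circ$. By Lemma 1, it suffices to construct a proof of this and apply $\eta$.

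A set of slots can be encoded by a fixed number of node sets. The relation $\sim$ is therefore definable, being the equivalence closure of a first-order definable relation.

*Naming facts.* A *name* is a pair $(v,p(t_1,\dots,t_k))$, where $v$ is a node, $p$ is a $k$-ary predicate of either program, and each $t_i$ is an argument position at $v$ or an element of $C$. It denotes the fact obtained by replacing each position $j$ with the class of $(v,j)$. Let $F$ be the set of named facts. The second entry of a name ranges over a fixed finite set, so $|F|=O(n)$.

Every fact that $\Pi_2$ derives from $\mathcal D^\circ$ lies in $F$. This is clear for the facts of $\mathcal D^\circ$ and for heads without variables. For any other head, all arguments outside $C$ occur in a single premise, and hence, by induction, at a single node of $T^\circ$.

Order the names by the preorder of their nodes, breaking ties in a fixed way. Represent each fact by its least name, and list $F=\{g_0,g_1,\dots\}$ accordingly. Using $\sim$, we can define equality of named facts, this order on $F$, membership in $\mathcal D^\circ$, and the property that a tuple of facts is an instance of a given rule of $\Pi_2$. We can also quantify over subsets of $F$, again as tuples of node sets.

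*Choosing justifications.* Call $X\subseteq F$ *feasible* if its elements can be listed so that each belongs to $\mathcal D^\circ$ or follows from earlier ones by one rule of $\Pi_2$. Equivalently, for every $Y\subsetneq X$, some fact of $X\setminus Y$ belongs to $\mathcal D^\circ$ or follows from $Y$ by one rule. For one direction, take the first listed fact outside $Y$. For the other, build the list greedily. Thus feasibility is definable, and a fact is derivable iff it lies in a feasible set.

Give $X$ the weight $\sum_{g_i\in X}2^i$. Then $X$ is lighter than $Y$ iff the two sets differ and the greatest element of their symmetric difference lies in $Y$, which is definable. Let the *rank* of a derivable fact be the least weight of a feasible set containing it. For derivable $g$ and $g'$, the rank of $g'$ is smaller than that of $g$ iff some feasible set containing $g'$ is lighter than all feasible sets containing $g$. So comparison of ranks is definable too.

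Let $g\notin\mathcal D^\circ$ be derivable, and list a lightest feasible set containing $g$. The facts listed before $g$ form a strictly lighter feasible set. Hence some rule instance derives $g$ from premises of smaller rank. Select the first such instance, ordering instances by their rule and then lexicographically by their premises.

The selection is definable, and it is acyclic because ranks decrease. The facts reachable from $f^\circ$ through selected premises therefore form a proof DAG with $O(n)$ nodes. This DAG is definable, since MSO can express reachability.

*Evaluation.* Every fixed MSO formula can be evaluated in logarithmic space on structures of bounded treewidth, and in particular on trees [10]. A transducer runs through all names and pairs of names to print the nodes and edges of the DAG. It applies $\eta$ by copying constants from the slots of $T$.

If $C$ is empty, every output argument is read from a slot. Our formulae then constitute a 1-dimensional MSO proof transformation, whose components are the possible second entries of names. ∎

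The circuit programs of [17, Theorem 1] are monadic. They are shown there to give an L-hard problem on trees and a PTime-hard problem on DAGs. So Theorem 2 is tight, and it does not extend to DAGs unless L = PTime.

### 4.2 Linear Programs and Polynomial Blow-Up

The output of the transformation problem is a DAG because an output tree may need exponential size. It is natural to single out the pairs for which small trees exist.

**Definition 1 (Polynomial blow-up).** A pair $\Pi_1\sqsubseteq\Pi_2$ has *polynomial blow-up* if there is a polynomial $q$ such that each instance of $\mathrm{Trans}_{\mathsf{Tree}}(\Pi_1,\Pi_2)$ with $n$ nodes has a solution that is a tree with at most $q(n)$ nodes.

The circuit programs just mentioned have this property, because evaluating a tree gate by gate preserves its size. This accounts for the corresponding DAG entry in Table 1.

We use three known facts. Alternating logarithmic space equals PTime [7]. Requiring accepting computation trees of polynomial size yields exactly LogCFL [23]. Both NL [16, 25] and LogCFL [5] are closed under complement. We also need the familiar correspondence between alternation and logic programs [24, 14], in the following form.

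**Lemma 4.** *For every alternating logspace machine $M$ over $\{a,b\}$, there is a constant-free program $\Pi_M$ that derives a nullary fact $\mathsf{acc}$ from $\mathcal D_w$ iff $M$ accepts $w$. An accepting computation tree with $s$ nodes yields a proof tree of size polynomial in $s+|w|$. If $M$ is nondeterministic, then $\Pi_M$ is linear.*

*Proof.* Convert $M$ into an alternating finite automaton with $k$ two-way heads by the usual construction [19]. The work tape is split into a fixed number of integers between $0$ and $|w|$. These are stored as head positions and accessed by halving and doubling with auxiliary heads. Finitely many short inputs are handled by the finite control. Each step of $M$ adds only polynomially many deterministic steps.

Heads occupy the positions $0,\dots,|w|$ and see the letter or end marker on either side. The view of head $j$ is described by one atom from each of the sets

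$$
\{\mathsf{first}(x_j),\ a(x_j^-,x_j),\ b(x_j^-,x_j)\},\qquad
\{\mathsf{last}(x_j),\ a(x_j,x_j^+),\ b(x_j,x_j^+)\}.
$$

Use a $k$-ary predicate for every state. Given a state $q$ and a list $\Gamma$ of views for all heads, each successor configuration is an atom $q'(y_1,\dots,y_k)$ with $y_j\in\{x_j^-,x_j,x_j^+\}$. Add rules with head $q(x_1,\dots,x_k)$ as follows:

- for existential $q$, one rule per successor, whose body is $\Gamma$ and that successor;
- for universal $q$, one rule whose body is $\Gamma$ and all successors;
- for accepting $q$, one rule with body $\Gamma$.

Finally, add $\mathsf{acc}\leftarrow\mathsf{first}(x),q_0(x,\dots,x)$ for the initial state $q_0$. Apart from their root and input leaves, proof trees for $\mathsf{acc}$ over $\mathcal D_w$ are the accepting computation trees of the automaton. Without universal states, all rules are linear. ∎

The upper bounds below are in the spirit of the computation of LogCFL certificates by Gottlob, Leone, and Scarcello [13]. We give a direct argument that covers both cases.

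**Theorem 3.** *Let $\Pi_1\sqsubseteq\Pi_2$.*

1. *If the pair has polynomial blow-up, then $\mathrm{Trans}_{\mathsf{Tree}}(\Pi_1,\Pi_2)$ is solvable in logarithmic space with a LogCFL oracle.*
2. *If $\Pi_2$ is linear, then $\mathrm{Trans}_{\mathsf{enc}}(\Pi_1,\Pi_2)$ is solvable in logarithmic space with an NL oracle, for both encodings.*

*Each of the two restrictions is met by a pair of equivalent programs for which $\mathrm{Trans}_{\mathsf{Tree}}$ is hard for the respective class.*

*Proof.* Consider the language of triples $(\mathcal D,g,1^s)$ such that $g$ has a proof tree with at most $s$ nodes over $\Pi_2$ and $\mathcal D$. An alternating logspace machine stores $g$ and a positive budget $s$. It accepts if $g\in\mathcal D$. Otherwise, it guesses a rule instance with head $g$ and positive budgets for the premises that sum to less than $s$, and checks the premises universally. Only constants of $\mathcal D$ and $\Pi_2$ need to be considered.

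An accepting computation tree has at most $s$ such rounds, so the language is in LogCFL. If $\Pi_2$ is linear, all but at most one premise can be looked up in $\mathcal D$, and the language is in NL.

Now let $T$ be an input proof for $f$, and let $s(g)$ be the least number of nodes in a proof tree for $g$ over $\Pi_2$ and $\mathcal D_T$. The number $s(f)$ is polynomially bounded. In case 1 this is the assumption. In case 2, the derived facts of a smallest proof lie on a single branch and are pairwise distinct. With the oracle, we can therefore compute $s(f)$ and every $s(g)$ that does not exceed it.

Justify each such $g\notin\mathcal D_T$ by the first rule instance whose premises satisfy $s(g)=1+\sum_i s(g_i)$. This determines a proof tree for $f$. To find its $j$-th node in preorder, descend from the root and use the numbers $s(g_i)$ to choose the subtree. Only the current fact and an offset are stored. The same numbers give the indices of the children of that node. Doing this for all $j\le s(f)$ prints the tree in logarithmic space.

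For the lower bounds, let $K\subseteq\{a,b\}^*$ be complete for the class in question under $\mathrm{NC}^1$ reductions. We may take a binary encoding of the context-free language used in [17, Theorem 2], or of directed reachability. Choose logspace machines $M_1$ for $K$ and $M_0$ for its complement. In case 1 they are alternating with polynomial tree size, and in case 2 they are nondeterministic.

Let $\Pi_2$ consist of $\Pi_{M_0}$ and $\Pi_{M_1}$, with disjoint derived predicates, and the following rules for $i\in\{0,1\}$ and $\sigma\in\{a,b\}$:

$$
\begin{align}
r_i(x)&\leftarrow\mathsf{first}(x),\ \mathsf{acc}_i \tag{14}\\
r_i(y)&\leftarrow\sigma(x,y),\ r_i(x) \tag{15}\\
\mathsf{goal}&\leftarrow r_i(x),\ \mathsf{last}(x) \tag{16}
\end{align}
$$

These rules ensure $\Pi_2\sqsubseteq\Pi_{\mathrm{path}}$. On $\mathcal D_w$, exactly one fact $\mathsf{acc}_i$ is derivable, so $\mathsf{goal}$ is derivable. Any proof tree $T$ for $\mathsf{goal}$ over $\Pi_{\mathrm{path}}$ with $n$ nodes gives a homomorphism $\mathcal D_w\to\mathcal D_T$ with $|w|\le n$. Lemma 1 thus yields $\Pi_{\mathrm{path}}\sqsubseteq\Pi_2$.

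In case 1, the size bound of Lemma 4 shows that the pair has polynomial blow-up. In case 2, the program $\Pi_2$ is linear. In both cases, the root rule of any solution for $T_w$ tells whether $w\in K$. ∎

## 5 Transformations of Chain Programs

We next ask which programs can take the place of $\Pi_{\mathrm{path}}$ in Theorem 1. A *chain program* has only binary predicates, a single output predicate $S$, and rules

$$
A(x_0,x_m)\leftarrow B_1(x_0,x_1),\dots,B_m(x_{m-1},x_m)
$$

with $m\ge1$ and distinct variables. Reading each rule as a production $A\to B_1\cdots B_m$ gives a context-free grammar with start symbol $S$, whose alphabet $\Sigma$ is the set of input predicates. Let $L\subseteq\Sigma^+$ be its language. The program derives $S(c,d)$ iff some walk from $c$ to $d$ has its label in $L$ [26].

A language is *bounded* if it is contained in $u_1^*\cdots u_k^*$ for some nonempty words $u_1,\dots,u_k$. This notion differs from boundedness of recursion in Datalog.

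**Theorem 4.** *Let $\Pi_1$ be a chain program with language $L$.*

1. *If $L$ is finite, then $\mathrm{Trans}_{\mathsf{enc}}(\Pi_1,\Pi_2)$ is solvable in logarithmic space for every $\Pi_2\sqsupseteq\Pi_1$ and both encodings.*
2. *If $L$ is infinite and bounded, then all these problems are solvable in logarithmic space with an NL oracle and polynomial advice. None of them is PTime-hard unless PTime ⊆ NL/poly. There is, however, a program $\Pi_2\equiv\Pi_1$ such that $\mathrm{Trans}_{\mathsf{Tree}}(\Pi_1,\Pi_2)$ is not solvable in polylogarithmic space unless PSpace = ExpTime.*
3. *If $L$ is not bounded, then $\mathrm{Trans}_{\mathsf{Tree}}(\Pi_1,\Pi_2)$ is PTime-hard for some $\Pi_2\equiv\Pi_1$ whose predicates have arity at most two.*

*It is decidable which case applies.*

The programs $\Pi_2$ in this theorem need not be chain programs.

**Example 3.** Every chain program for the transitive closure of a relation $e$ has language $e^+$ and falls under case 2. Every chain program for the transitive closure of the union of $e$ and $e'$ has language $\{e,e'\}^+$ and falls under case 3.

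We rely on a theorem of Ginsburg and Spanier [12] (see also [11, Chapter 5]). Discard all nonterminals that occur in no derivation of a word of $L$. A *loop* at a nonterminal $A$ is a derivation $A\Rightarrow^*uAv$ with $u,v\in\Sigma^*$, which we call its *left* and *right* word. The theorem states that $L$ is bounded iff, for every $A$, the left words of loops at $A$ commute pairwise and so do the right words. It also states that boundedness is decidable. Since finiteness is decidable as well, this gives the last claim of Theorem 4.

Loops also supply our instances. Fix derivations $S\Rightarrow^*u_0Av_0$ and $A\Rightarrow^*w_0$ with $u_0,v_0,w_0\in\Sigma^*$, and finitely many loops at $A$. Inserting a sequence of these loops between the two derivations gives a derivation tree of some word $\hat u\in L$. Labelling each node with the endpoints of the factor it derives gives a proof tree for $S(0,|\hat u|)$ with leaf database $\mathcal P_{\hat u}$. Node numbers and endpoints are sums of fixed numbers along the sequence, so this proof tree is computable from the sequence in $\mathrm{NC}^1$.

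Below, $\Pi_1'$ denotes the rules of $\Pi_1$ with $S$ renamed to a fresh predicate $S'$. All auxiliary predicates, including $a$, $b$, $\mathsf{first}$, and $\mathsf{last}$, are taken to be fresh and derived.

### 5.1 Languages That Are Not Bounded

Two loops that do not commute let us write arbitrary circuits into words of $L$.

*Proof of Theorem 4, case 3.* Some nonterminal $A$ has two loops whose left words, or whose right words, do not commute. Swapping the arguments of all binary atoms and reversing all rule bodies exchanges these two cases. This operation preserves equivalence and translates proofs node by node. We may thus assume that there are left words $u,u'$ with $uu'\ne u'u$.

The words $s=uu'$ and $s'=u'u$ are distinct and equally long. Define a morphism $\kappa$ on the letters $\triangleright,a,b,\triangleleft$ by

$$
\kappa(\triangleright)=ss,\qquad\kappa(a)=ss',\qquad\kappa(b)=s's,\qquad\kappa(\triangleleft)=s's'.
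$$

These are four distinct words of a common length $m$. Each is the left word of a loop at $A$, since loops compose. Let $R=u_0\,\kappa(\triangleright)\,\{\kappa(a),\kappa(b)\}^*$.

Every regular subset of $\Sigma^+$ is the language of a chain program. We can therefore use chain rules to define binary predicates with the following languages:

- $\mathsf{open}$, $a$, $b$, and $\mathsf{close}$ for the single words $\kappa(\triangleright)$, $\kappa(a)$, $\kappa(b)$, and $\kappa(\triangleleft)$;
- $\mathsf{pre}$ for $R$;
- $\mathsf{bad}$ for $\Sigma^+\setminus R\,\kappa(\triangleleft)\,\Sigma^*$.

Let $\Pi_2$ consist of these rules, $\Pi_1'$, rules (4)–(12), and, for $i\in\{0,1\}$,

$$
\begin{align}
\mathsf{first}(y)&\leftarrow\mathsf{open}(x,y) \tag{17}\\
S(x,y)&\leftarrow S'(x,y),\ \mathsf{bad}(x,y) \tag{18}\\
S(x,y)&\leftarrow S'(x,y),\ \mathsf{pre}(x,z),\ \mathsf{close}(z,z'),\ \mathsf{val}_i(z) \tag{19}
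\end{align}
$$

The atoms $S'(x,y)$ ensure $\Pi_2\sqsubseteq\Pi_1$. For the converse, take a walk from $c$ to $d$ with label in $L$. If the label belongs to the language of $\mathsf{bad}$, rule (18) applies. Otherwise, the label begins with $u_0\kappa(\triangleright w\triangleleft)$ for some $w\in\{a,b\}^*$. Let $z_j$ be the constant reached after $u_0\kappa(\triangleright w_1\cdots w_j)$. Then $\mathsf{first}(z_0)$ and all facts $w_j(z_{j-1},z_j)$ are derivable. Rules (4)–(12) do not use $\mathsf{last}$, so Lemmas 3 and 1 give some fact $\mathsf{val}_i(z_{|w|})$, and (19) applies. Hence $\Pi_1\equiv\Pi_2$.

For hardness, let $w\in\{a,b\}^*$. Inserting the loops for the letters of $\triangleright w\triangleleft$ gives, in $\mathrm{NC}^1$, a proof tree over $\mathcal P_{\hat u}$ for a word $\hat u$ with prefix $u_0\kappa(\triangleright w\triangleleft)$. Here $z_j=|u_0|+m(j+1)$, and we put $Z=\{z_0,\dots,z_{|w|}\}$.

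The fact $\mathsf{bad}(0,|\hat u|)$ is not derivable, so every solution ends with a rule (19). As the code words are distinct and equally long, $\mathsf{pre}(0,z)$ holds exactly for $z\in Z$. Among these positions, only $z_{|w|}$ has an outgoing $\mathsf{close}$-edge. The root therefore has the premise $\mathsf{val}_i(z_{|w|})$.

Code words may also occur at other positions of $\hat u$, and we must check that they cannot affect $i$. The only $a$- or $b$-facts with second argument in $Z$ are the facts $w_j(z_{j-1},z_j)$, and $z_0$ is the only element of $Z$ that satisfies $\mathsf{first}$. Consider a proof of a $\mathsf{ptr}$-, $\mathsf{seek}$-, or $\mathsf{val}_i$-fact whose first argument is in $Z$. We claim that all its instances of (4)–(12) use only elements of $Z$, and argue by induction on the proof.

- For (4) and (10), this is immediate.
- For (5), (6), (11), and (12), the edge entering $y$ gives $x\in Z$, so the induction hypothesis applies to the $\mathsf{ptr}$- and $\mathsf{val}$-premises at $x$. In (12), it yields $z\in Z$ and then applies to $\mathsf{val}_j(z)$.
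- For (7)–(9), the hypothesis for $\mathsf{seek}(y,z)$ gives $z\in Z$. In (7) and (8), the edge entering $z$ then gives $z'\in Z$.

The proof of $\mathsf{val}_i(z_{|w|})$ thus takes place in a copy of $\mathcal D_w$. By Lemma 3, $i$ is the value of $w$, and Lemma 2 gives PTime-hardness. ∎

### 5.2 Bounded Languages

A bounded language has so few short words that their proofs can be prepared in advance. A proof DAG may describe an exponentially long walk, so we first show that a short one exists. In the terminology of [4], this says that bounded context-free languages have polynomial rational index. We claim no novelty for this lemma and include a proof for completeness.

**Lemma 5.** *For every bounded context-free language $L$ there is a polynomial $q$ with the following property. If a database with $n$ constants has a walk from $c$ to $d$ with label in $L$, then it has such a walk of length at most $q(n)$.*

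*Proof.* Let $L\subseteq u_1^*\cdots u_k^*$ and $E=\{\mathbf e\in\mathbb N^k\mid u_1^{e_1}\cdots u_k^{e_k}\in L\}$. Context-free languages are closed under inverse morphisms and intersection with regular languages, so $E$ is the Parikh image of a context-free language. By Parikh's theorem [22], it is a finite union of sets $\{\mathbf b+\sum_j\lambda_j\mathbf p_j\mid\lambda_j\in\mathbb N\}$, each with finitely many periods $\mathbf p_j\in\mathbb N^k$. Let $B\ge1$ bound the entries of all periods, and put $M=Bn^k$.

Fix one of these sets that contains the exponent vector of a walk from $c$ to $d$. Choose such a walk and a representation of its vector $\mathbf e$ so that $\sum_j\lambda_j$ is least. Suppose that $\lambda_j\ge n^2M$ for some $j$.

For each $i$ with $\mathbf p_j(i)>0$, we have $e_i\ge n^2M$. The part of the walk labelled $u_i^{e_i}$ then contains $nM$ disjoint groups of $n$ consecutive copies of $u_i$. In each group, two of the $n+1$ constants at the boundaries of the copies coincide. So each group contains a closed subwalk labelled $u_i^\ell$ with $1\le\ell\le n$, and one value $\ell=\ell_i$ occurs in at least $M$ groups.

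Let $t$ be the product of these numbers $\ell_i$, so that $1\le t\le n^k\le\lambda_j$. For each such $i$, delete $t\,\mathbf p_j(i)/\ell_i\le M$ of the closed subwalks labelled $u_i^{\ell_i}$. The remaining walk has exponent vector $\mathbf e-t\,\mathbf p_j$, which contradicts minimality. Hence all $\lambda_j$ are below $Bn^{k+2}$, and the walk has length $O(n^{k+2})$. ∎

*Proof of Theorem 4, cases 1 and 2.* Let $\Pi_2\sqsupseteq\Pi_1$. For each $u\in L$, fix a proof DAG $G_u$ for $S(0,|u|)$ over $\Pi_2$ and $\mathcal P_u$. One node per fact suffices, so we can take $G_u$ of size polynomial in $|u|$. Given an input proof $T$ for $S(c,d)$, any walk in $\mathcal D_T$ from $c$ to $d$ with label $u\in L$ is a homomorphism $\mathcal P_u\to\mathcal D_T$. It maps $G_u$ to a solution.

If $L$ is finite, we search through all words of $L$ and all tuples of constants of the required length. This takes logarithmic space.

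If $L$ is bounded, take a nondecreasing polynomial $q$ as in Lemma 5. The advice for input length $n$ lists all $u\in L$ with $|u|\le q(n)$, together with $G_u$. There are at most $(q(n)+1)^k$ such words. Whether two constants are joined by a walk with a given label is in NL. Using this oracle, we find the first listed $u$ that labels a walk from $c$ to $d$. We then print the image of $G_u$ under the lexicographically least such walk. Whenever a constant of this walk is needed, we recompute it from $c$, choosing at each step the least successor from which the walk can be completed.

Composing this algorithm with a reduction gives a logspace decision procedure with an NL oracle and polynomial advice. As $\mathrm L^{\mathrm{NL}}=\mathrm{NL}$ [16, 25], PTime-hardness would imply PTime ⊆ NL/poly.

It remains to prove the lower bound for infinite $L$. By the pumping lemma, some loop has a nonempty left or right word. Inserting it $j$ times gives a proof tree $T_j$ for a word of length $n_j=n_0+j\delta$, where $\delta\ge1$ is fixed. By padding, there is an ExpTime-complete language $K\subseteq\{0,1\}^*$ that is decidable in time $2^{O(n)}$. The language

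$$
K'=\{a^{n_j}\mid j\text{ has binary expansion }1s\text{ for some }s\in K\}
$$

is in PTime. Let $M_1$ and $M_0$ be alternating logspace machines for $K'$ and its complement.

Take the programs $\Pi_{M_0}$ and $\Pi_{M_1}$ from Lemma 4, with disjoint state and acceptance predicates. Give every atom in their rules two additional leading arguments $x,y$, where $x$ and $y$ are new variables. Let $\Pi_2$ consist of these rules, $\Pi_1'$, and, for $\sigma\in\Sigma$ and $i\in\{0,1\}$,

$$
\begin{align}
\mathsf{first}(x,y,x)&\leftarrow S'(x,y) \tag{20}\\
\mathsf{last}(x,y,y)&\leftarrow S'(x,y) \tag{21}\\
a(x,y,z,z')&\leftarrow S'(x,y),\ \sigma(z,z') \tag{22}\\
S(x,y)&\leftarrow S'(x,y),\ \mathsf{acc}_i(x,y) \tag{23}
\end{align}
$$

There is no rule for $b$. Rule (23) ensures $\Pi_2\sqsubseteq\Pi_1$. If a walk of length $n$ witnesses $S'(c,d)$, then the facts that (20)–(22) derive with leading arguments $c,d$ contain a homomorphic image of $\mathcal D_{a^n}$. One of the machines accepts $a^n$, so $S(c,d)$ is derivable. Hence $\Pi_2\equiv\Pi_1$.

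Over the leaves of $T_j$, the facts that (20)–(22) derive with leading arguments $0,n_j$ form exactly $\mathcal D_{a^{n_j}}$. The root rule of any solution for $T_j$ therefore tells whether $a^{n_j}\in K'$.

Suppose that a transducer solves the problem in polylogarithmic space. Given $s$, let $j$ have binary expansion $1s$. The tree $T_j$ has size $2^{O(|s|)}$, and each of its bits is computable in space polynomial in $|s|$. We simulate the transducer on $T_j$, recomputing input and output bits on demand, and read off the root rule. This decides $K$ in polynomial space, so PSpace = ExpTime. ∎

## 6 Conclusions and Outlook

Giving the input proof as a tree does not lower the worst-case complexity of recovering an explanation. The problem is PTime-hard for two small equivalent programs of arity two, and every chain program whose language is not bounded belongs to such a hard pair of equivalent programs. Frontier-guardedness of the original program, linearity of the original program, and polynomial blow-up lower the complexity on trees to L, NL, and LogCFL, respectively.

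Our hard programs were built for the purpose, and the lower bounds say nothing about the particular rewritings used in existing engines. Two theoretical questions also remain. Theorem 4 depends on the structure of context-free languages, and we have no corresponding classification for arbitrary programs $\Pi_1$. Moreover, [17] asks which program transformations can be reversed by MSO proof transformations. Theorem 2 gives a sufficient condition and Corollary 1 an unconditional counterexample, but we do not obtain a full characterisation.
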